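\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ld}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\PVH}{\hat P_{\leq d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{An elementary proof of an oracle inequality\\
for the reconstruction error of PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the high-probability bound of Milbradt and Wahl for
the reconstruction error of PCA in a Hilbert space. The only concentration
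result it quotes is Bernstein's inequality for real random variables, and the
Karhunen--Lo\`eve coefficients need not be independent.
\end{abstract}

\section{Introduction and Notation}

Principal component analysis (PCA) fits a low-dimensional subspace to a sample.
One would like this subspace to represent a new observation almost as well as
the best subspace of comparable dimension. Milbradt and Wahl \cite{MW} proved
that it does so with high probability, even for infinite-dimensional data. The
purpose of this note is to prove their theorem by elementary means.

Let $X$ be a centered random element of a real separable Hilbert space
$(\mathcal H,\langle\cdot,\cdot\rangle)$ with $\E\|X\|^2<\infty$, and let
$X_1,\dots,X_n$ be independent copies of it. For $P$ in the set $\mathcal P_d$
of orthogonal projections of rank $d$, the reconstruction error and its
empirical counterpart are
\[
R(P)=\E\|X-PX\|^2,\qquad R_n(P)=\frac1n\sum_{i=1}^n\|X_i-PX_i\|^2 .
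\]
PCA selects a minimizer $\PVH$ of $R_n$, and the quantity to be bounded is
$R(\PVH)$.

Shawe-Taylor, Williams, Cristianini and Kandola \cite{SWCK} and Blanchard,
Bousquet and Zwald \cite{BBZ} treated this as a problem of empirical risk
minimization. Rei\ss{} and Wahl \cite{RW} obtained oracle inequalities in
expectation from a calculus of spectral projectors, and \cite{MW} builds on
their work. More recent studies of the excess risk include \cite{EEM,DLH}. The
proof in \cite{MW} takes a perturbation bound from \cite{RW} and then controls
three random quantities. Two of them, a weighted operator norm and an empirical
eigenvalue, are handled by results of \cite{RW}. These rest on the covariance
inequality of Koltchinskii and Lounici \cite{KL}, proved for sub-Gaussian
vectors by generic chaining (see \cite{Z} for a later variational proof). The
third, a Hilbert--Schmidt norm, is treated as an operator-valued chaos. This
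requires independent coefficients and the Hanson--Wright inequality in Banach
spaces of Adamczak, Lata\l a and Meller \cite{ALM}.

We use none of these results. Our main observation is that the third quantity
needs no concentration inequality of its own. Its square is a positive
combination of squared column lengths, and each column is part of the error of
a sample covariance matrix of dimension at most $d+1$. Minkowski's inequality
bounds such a combination however its terms depend on each other. One moment
estimate therefore covers all three quantities, and this estimate follows from
the usual net argument by a second use of Minkowski's inequality.

Several ingredients are borrowed, although we prove them here. The step from
finite dimension to summable weights in Lemma~\ref{LemMoment} is the block
argument of Cohen, Nelson and Woodruff \cite[Theorem~1]{CNW} for approximate
matrix products. In that setting, Kane and Nelson \cite[Theorem~6.2]{KN} had
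already bounded Frobenius norms by summing moments. The weighting by
eigenvalue gaps and the absorption step in Lemma~\ref{LemDet} are ideas from
\cite{RW}, which we carry out with a single sign condition in place of the
projector calculus.

It remains to fix the spectral notation. Write
$(u\otimes v)x=\langle v,x\rangle u$, and let
\[
\Sigma=\E X\otimes X=\sum_{j\geq1}\ld_j\,u_j\otimes u_j,\qquad
\hat\Sigma=\frac1n\sum_{i=1}^nX_i\otimes X_i
=\sum_{j\geq1}\hat\ld_j\,\hat u_j\otimes\hat u_j
\]
be spectral decompositions, with non-increasing eigenvalues and orthonormal
bases $(u_j)$ and $(\hat u_j)$. After restricting to the closed range of
$\Sigma$, all $\ld_j$ are positive. The projections
$P_{\leq d}=\sum_{j\leq d}u_j\otimes u_j$ and
$\PVH=\sum_{j\leq d}\hat u_j\otimes\hat u_j$ minimize $R$ and $R_n$ over
$\mathcal P_d$, and
\[
R(P)=\sum_{j\geq1}\ld_j\|(I-P)u_j\|^2,\qquad
\min_{P\in\mathcal P_d}R(P)=\tau_d:=\sum_{k>d}\ld_k .
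\]
For a real random variable $Y$ we put $\|Y\|_{L^q}=(\E|Y|^q)^{1/q}$.

\section{Main result}

The distributional hypothesis concerns the Karhunen--Lo\`eve coefficients
$\eta_j=\ld_j^{-1/2}\langle X,u_j\rangle$, which are centered and orthonormal
in $L^2$.

\begin{assumption}\label{Ass}
There is an $L>0$ such that $\|\sum_jx_j\eta_j\|_{L^q}\leq L\sqrt q$ for all
$q\geq1$ and all finitely supported real sequences $x$ with $\sum_jx_j^2=1$.
\end{assumption}

This is the sub-Gaussian condition of \cite{RW}. In \cite{MW} the $\eta_j$ are
assumed to be independent with $\|\eta_j\|_{L^q}\leq L\sqrt q$ for all
$q\geq1$. That implies Assumption~\ref{Ass} with $L$ multiplied by an absolute
constant \cite[Lemma~5.9]{V}, so the following statement contains
\cite[Theorem~2]{MW}.

\begin{theorem}\label{Thm}
Let Assumption~\ref{Ass} hold. There exist $c_1,c_2,C_1>0$, depending only on
$L$, with the following property. If the integers $1\leq d'\leq d$ satisfy
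\[
\ld_{d'}\geq2\ld_{d+1}\qquad\text{and}\qquad
\max(d',\tau_d/\ld_{d'})\leq c_1n,
\]
then for every $1\leq t\leq c_2n$, with probability at least $1-e^{-t}$,
\begin{equation}\label{EqThm}
R(\PVH)\leq\Big(1+C_1\frac{d'+t}{n}\Big)\min_{P\in\mathcal P_{d'}}R(P).
\end{equation}
In particular, $R(\PVH)\leq(1+C_1(c_1+c_2))\min_{P\in\mathcal P_{d'}}R(P)$ with
probability at least $1-e^{-c_2n}$.
\end{theorem}

The whole proof is in Section~\ref{SecProof}. It also gives the finer version
for small gaps, \cite[Theorem~5]{MW}.

\section{Examples and discussion}

We record two by-products, neither of which is needed for Theorem~\ref{Thm}.
In both, $c_1$ and $c_2$ are the constants chosen in Section~\ref{SecProof}.
The first removes the condition on $\tau_d/\ld_{d'}$.

\begin{corollary}\label{CorTrace}
Let Assumption~\ref{Ass} hold, and let $1\leq d'\leq d$ satisfy
$\ld_{d'}\geq2\ld_{d+1}$ and $d'\leq c_1n$. Then the conclusions of
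Theorem~\ref{Thm} hold with $2C_1+1/c_1$ in place of $C_1$.
\end{corollary}

The second comes from the moment estimate used in the proof. If a fixed factor
in front of the minimum is acceptable, then no condition on the eigenvalues is
required.

\begin{corollary}\label{CorFree}
Let Assumption~\ref{Ass} hold and let $1\leq d\leq c_1n$. Then
$R(\PVH)\leq13\min_{P\in\mathcal P_d}R(P)$ with probability at least
$1-e^{-c_2n}$.
\end{corollary}

This covers both examples of \cite[Section~3]{MW}, by comparing $\tau_d$ with
an integral. If $\ld_j\leq Bj^{-\alpha}$ with $\alpha>1$, the bound is
$O(d^{1-\alpha})$. If $\ld_j\leq B\exp(-\alpha j^\beta)$ with $\alpha>0$ and
$0<\beta\leq1$, it is $O(d^{1-\beta}\exp(-\alpha(d+1)^\beta))$. The implied
constants depend only on $B$, $\alpha$ and $\beta$. What Theorem~\ref{Thm} adds
is a factor that tends to one at the rate $(d'+t)/n$.

\section{Proof of Theorem \ref{Thm}}\label{SecProof}

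The argument is no longer for an arbitrary gap than for a gap of ratio two. So
let $1\leq d'\leq d$ with $\ld_{d'}>\ld_{d+1}$, and put
\[
\kappa=\frac{\ld_{d'}}{\ld_{d'}-\ld_{d+1}},\qquad
T=\sum_{j\leq d'}\frac{\ld_j}{\ld_j-\ld_{d+1}},\qquad
T'=\sum_{k>d}\frac{\ld_k}{\ld_{d'}-\ld_k}.
\]
Every summand of $T$ and $T'$ is at most $\kappa$, and $1\leq\kappa\leq T$.

\begin{theorem}\label{ThmGap}
Let Assumption~\ref{Ass} hold. There exist $c,C>0$, depending only on $L$, such
that if $\kappa(T+T')\leq cn$ and $1\leq t\leq cn/\kappa^2$, then with
probability at least $1-e^{-t}$,
\[
R(\PVH)\leq\Big(1+C\,\frac{\kappa T+\kappa^2t}{n}\Big)\tau_{d'} .
\]
\end{theorem}

When $\ld_{d'}\geq2\ld_{d+1}$ we have $\kappa\leq2$, $T\leq2d'$ and
$T'\leq2\tau_d/\ld_{d'}$. Hence \eqref{EqThm} follows with $c_1=c/8$, $c_2=c/4$
and $C_1=4C$. The last claim of Theorem~\ref{Thm} is the case $t=c_2n$, which
is admissible because $c_2n\geq c_1n\geq d'\geq1$.

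We prove Theorem~\ref{ThmGap} with two lemmas. Let $\Delta=\hat\Sigma-\Sigma$
and $\eta_{ij}=\ld_j^{-1/2}\langle X_i,u_j\rangle$, and set
\[
Z_{jk}=\frac{\langle u_j,\Delta u_k\rangle}{\sqrt{\ld_j\ld_k}}
=\frac1n\sum_{i=1}^n\eta_{ij}\eta_{ik}-\delta_{jk}.
\]
For a sequence $v=(v_j)_{j\geq1}$ with values in $[0,1]$, write
$|v|=\sum_jv_j$ and
\[
\eps(v)=\text{the operator norm on $\ell^2$ of the matrix }
\big(\sqrt{v_jv_k}\,Z_{jk}\big)_{j,k\geq1},
\]
understood as the supremum over its finite principal submatrices. If $v$ is the
indicator of a set $J$, we write $\eps_J$ for $\eps(v)$.

Let $\nu=(\ld_{d'}+\ld_{d+1})/2$ be the midpoint of the gap, and define
\[
w_j=\frac{\ld_j}{2\kappa|\ld_j-\nu|}\quad\text{if $j\leq d'$ or $j>d$},
\qquad w_j=0\quad\text{otherwise}.
\]
For $k>d'$, let $w^{(k)}$ be the sequence that agrees with $w$ on
$\{1,\dots,d'\}$, equals $1$ at $k$, and vanishes elsewhere. We have
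$2(\ld_j-\nu)\geq\ld_j-\ld_{d+1}$ for $j\leq d'$ and
$2(\nu-\ld_j)\geq\ld_{d'}-\ld_j$ for $j>d$. So each non-zero $\kappa w_j$ is at
most the corresponding summand of $T$ or $T'$, and
\begin{equation}\label{EqWeights}
0\leq w_j\leq1,\qquad |w|\leq(T+T')/\kappa,\qquad
|w^{(k)}|\leq T/\kappa+1\leq2T/\kappa .
\end{equation}

The first lemma is deterministic.

\begin{lemma}\label{LemDet}
If $\eps(w)\leq1/(4\kappa)$, then
\[
R(\PVH)\leq\tau_{d'}+16\kappa^2\sum_{k>d'}\ld_k\,\eps(w^{(k)})^2 .
\]
\end{lemma}

\begin{proof}
Write $P=P_{\leq d'}$ and $Q=I-\PVH$. For $x=\sum_{j:w_j>0}x_ju_j$, first with
finitely many terms and then by continuity, the hypothesis gives
\begin{equation}\label{EqForm}
|\langle x,\Delta x\rangle|
\leq\eps(w)\sum_{j:w_j>0}\frac{\ld_j}{w_j}x_j^2
\leq\frac12\sum_{j:w_j>0}|\ld_j-\nu|\,x_j^2 .
\end{equation}
In particular $\langle x,\hat\Sigma x\rangle\leq\nu\|x\|^2$ for all
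$x\perp u_1,\dots,u_d$, so $\hat\ld_{d+1}\leq\nu$ by the min-max principle.
Thus $Q(\hat\Sigma-\nu I)$ is negative semidefinite. Evaluated at $u_j$, this
says
\[
(\ld_j-\nu)\|Qu_j\|^2\leq-\langle Qu_j,\Delta u_j\rangle .
\]
Sum over $j\leq d'$ and split $\Delta u_j=P\Delta u_j+(I-P)\Delta u_j$ to get
\[
a^2:=\sum_{j\leq d'}(\ld_j-\nu)\|Qu_j\|^2
\leq-\tr(QP\Delta P)-\sum_{j\leq d'}\langle Qu_j,(I-P)\Delta u_j\rangle .
\]
By \eqref{EqForm},
$-P\Delta P\leq\frac12\sum_{j\leq d'}(\ld_j-\nu)\,u_j\otimes u_j$ as quadratic
forms, so the first term on the right is at most $a^2/2$. By the
Cauchy--Schwarz inequality the second is at most $ab$, where
\[
b^2:=\sum_{j\leq d'}\frac{\|(I-P)\Delta u_j\|^2}{\ld_j-\nu}
=2\kappa\sum_{k>d'}\ld_k\sum_{j\leq d'}w_jZ_{jk}^2
\leq2\kappa\sum_{k>d'}\ld_k\,\eps(w^{(k)})^2 .
\]
The last step holds because $(\sqrt{w_j}Z_{jk})_{j\leq d'}$ is part of the
$k$th column of the matrix defining $\eps(w^{(k)})$. From $a^2\leq a^2/2+ab$ we
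get $a\leq2b$. Since $\ld_j\leq2\kappa(\ld_j-\nu)$ for $j\leq d'$,
\[
R(\PVH)=\sum_{j\geq1}\ld_j\|Qu_j\|^2
\leq\tau_{d'}+2\kappa a^2\leq\tau_{d'}+8\kappa b^2 .\qedhere
\]
\end{proof}

The second lemma uses two textbook facts.
\begin{itemize}
\item[(N)] The unit sphere of $\mathbb R^m$ contains a set $\mathcal N$ of at
most $9^m$ points such that every symmetric $m\times m$ matrix $A$ has operator
norm at most $2\max_{x\in\mathcal N}|x^\top Ax|$
\cite[Lemmas~5.2 and~5.4]{V}.
\item[(B)] If $\xi_1,\dots,\xi_n$ are independent centered real random
variables with $\|\xi_i\|_{L^q}\leq Mq$ for all $q\geq1$, then
$\|n^{-1}\sum_i\xi_i\|_{L^q}\leq C_0M(\sqrt{q/n}+q/n)$ for all $q\geq1$, with
an absolute constant $C_0$. This is Bernstein's inequality
\cite[Proposition~5.16]{V} after integration of the tail.
\end{itemize}

\begin{lemma}\label{LemMoment}
Under Assumption~\ref{Ass} there is a $K\geq1$, depending only on $L$, such
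that for every $[0,1]$-valued sequence $v$ and every $p\geq1$ with
$|v|+p\leq n$,
\[
\|\eps(v)^2\|_{L^p}\leq K\,\frac{|v|+p}{n}.
\]
\end{lemma}

\begin{proof}
Let $s=\lceil|v|+p\rceil\leq n$, and first consider a set $J$ of at most $2s$
indices. For a unit vector $x\in\mathbb R^J$ and
$\zeta_i=\sum_{j\in J}x_j\eta_{ij}$, we have
$\sum_{j,k\in J}x_jx_kZ_{jk}=n^{-1}\sum_i(\zeta_i^2-1)$. The summands are
independent and centered, with
$\|\zeta_i^2-1\|_{L^q}\leq2\|\zeta_i\|_{L^{2q}}^2\leq4L^2q$. By (B), their
average has $L^{2s}$-norm at most $16C_0L^2\sqrt{s/n}$. Bounding the maximum in
(N) by a sum, we find
\[
\E\eps_J^{2s}\leq2^{2s}\,9^{2s}\big(16C_0L^2\sqrt{s/n}\big)^{2s}.
\]
As $p\leq s$, this gives $\|\eps_J^2\|_{L^p}\leq K_0s/n$ with
$K_0=(288C_0L^2)^2$.

Now, as in \cite{CNW}, list the support of $v$ in order of non-increasing
weight and cut it into consecutive blocks $J_1,J_2,\dots$ of $s$ indices (a
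last block may be shorter). Let $\omega_l$ be the largest weight in $J_l$. Then
$\omega_1\leq1$, and $\omega_{l+1}$ is at most the average weight in $J_l$, so
$\sum_l\omega_l\leq1+|v|/s\leq2$. By the Cauchy--Schwarz inequality, the
squared operator norm of a block matrix is at most the sum of the squared
operator norms of its blocks. Therefore
\[
\eps(v)^2\leq\sum_{l,r}\omega_l\,\omega_r\,\eps_{J_l\cup J_r}^2 ,
\]
and Minkowski's inequality yields
$\|\eps(v)^2\|_{L^p}\leq4K_0s/n\leq8K_0(|v|+p)/n$.
\end{proof}

\begin{proof}[End of proof of Theorem \ref{ThmGap}]
Take $c=1/(48eK)$ and $p=2t$. By \eqref{EqWeights} and the hypotheses,
\[
|w|+p\leq3cn/\kappa^2\leq n,\qquad
|w^{(k)}|+p\leq2(T/\kappa+t)\leq4cn/\kappa^2\leq n .
\]
Lemma~\ref{LemMoment} and Minkowski's inequality give
\[
\|\eps(w)^2\|_{L^p}\leq\frac{1}{16e\kappa^2},\qquad
\Big\|\sum_{k>d'}\ld_k\,\eps(w^{(k)})^2\Big\|_{L^p}
\leq2K\,\frac{T/\kappa+t}{n}\,\tau_{d'} .
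\]
By Markov's inequality, each of these two random variables exceeds $e$ times
its bound with probability at most $e^{-p}$. Outside an event of probability
at most $2e^{-2t}\leq e^{-t}$, Lemma~\ref{LemDet} therefore applies and gives
the claim with $C=32eK$.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{CorTrace}]
Let $m$ be the number of indices $j\leq d'$ with $\ld_j\geq\tau_d/(c_1n)$.
Since $\tau_d\leq\tau_{d'}$,
\[
\tau_m\leq\Big(1+\frac{d'}{c_1n}\Big)\tau_{d'}\leq2\tau_{d'} .
\]
If $m\geq1$, Theorem~\ref{Thm} applies with $m$ in place of $d'$. If $m=0$,
then $R(\PVH)\leq\tr(\Sigma)=\tau_0$ always. In both cases
$R(\PVH)\leq\tau_m+C_1(d'+t)\tau_m/n$ with probability at least $1-e^{-t}$.
Use the first bound on $\tau_m$ in the first term and the second bound in the
second.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorFree}]
Take $t=c_2n\geq1$ and $p=2t$, so that $d+p\leq cn\leq n/(4eK)$. Note that
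$|Z_{kk}|=\eps_{\{k\}}$. As above, Lemma~\ref{LemMoment} and the inequalities
of Minkowski and Markov show that, with probability at least $1-e^{-t}$,
\[
\eps_{\{1,\dots,d\}}\leq\frac12\qquad\text{and}\qquad
\sum_{k>d}\ld_kZ_{kk}^2\leq\frac{\tau_d}{4}.
\]
Write $P=P_{\leq d}$ and $Q=I-\PVH$. The first inequality gives
$P\Sigma P\leq2P\hat\Sigma P$. The second, together with $z\leq1/4+z^2$, gives
$R_n(P)=\sum_{k>d}\ld_k(1+Z_{kk})\leq3\tau_d/2$. Since
$\|QPX_i\|\leq\|QX_i\|+\|(I-P)X_i\|$ and $R_n(\PVH)\leq R_n(P)$, we conclude
that
\[
R(\PVH)-\tau_d\leq\tr(QP\Sigma P)\leq\frac2n\sum_{i=1}^n\|QPX_i\|^2
\leq8R_n(P)\leq12\tau_d .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALM} R.~Adamczak, R.~Lata\l a and R.~Meller.
Hanson--Wright inequality in Banach spaces.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56:2356--2376, 2020.

\bibitem{BBZ} G.~Blanchard, O.~Bousquet and L.~Zwald.
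Statistical properties of kernel principal component analysis.
\emph{Mach. Learn.}, 66:259--294, 2007.

\bibitem{CNW} M.~B. Cohen, J.~Nelson and D.~P. Woodruff.
Optimal approximate matrix product in terms of stable rank.
In \emph{Proceedings of ICALP}, 2016. arXiv:1507.02268.

\bibitem{DLH} T.~H. Dinh, C.~T. Le and M.~T. Ho.
Spectral reduction of sample covariance matrices and applications to principal
component analysis. arXiv:2612.16989, 2026.

\bibitem{EEM} A.~El Hanchi, M.~Erdogdu and C.~Maddison.
A geometric analysis of PCA. arXiv:2510.20978, 2025.

\bibitem{KN} D.~M. Kane and J.~Nelson.
Sparser Johnson--Lindenstrauss transforms.
\emph{J. ACM}, 61(1), Article 4, 2014.

\bibitem{KL} V.~Koltchinskii and K.~Lounici.
Concentration inequalities and moment bounds for sample covariance operators.
\emph{Bernoulli}, 23:110--133, 2017.

\bibitem{MW} C.~Milbradt and M.~Wahl.
High-probability bounds for the reconstruction error of PCA.
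arXiv:1909.10787, 2019.

\bibitem{RW} M.~Rei\ss{} and M.~Wahl.
Nonasymptotic upper bounds for the reconstruction error of PCA.
\emph{Ann. Statist.}, 48:1098--1123, 2020.

\bibitem{SWCK} J.~Shawe-Taylor, C.~K.~I. Williams, N.~Cristianini and
J.~Kandola.
On the eigenspectrum of the Gram matrix and the generalization error of
kernel-PCA.
\emph{IEEE Trans. Inform. Theory}, 51:2510--2522, 2005.

\bibitem{V} R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}, pages 210--268.
Cambridge University Press, 2012.

\bibitem{Z} N.~Zhivotovskiy.
Dimension-free bounds for sums of independent matrices and simple tensors via
the variational principle. arXiv:2108.08198, 2021.

\end{thebibliography}
\end{document}
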